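# Exact Adaptive Minimax Rates for the Conditional Mode over Besov Balls by Wavelet Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the minimax rate, logarithmic factors included, for estimating the conditional mode in $L_r([0,1]^d)$ from i.i.d. data. The joint density is bounded, the mode is the only peak in a known interval and is nondegenerate, and the derivative of the density in the response lies in a sufficiently large ball of $B^s_{p,q}(\mathbb R^{d+1})$. All $s>0$ and $1\le p,q,r\le\infty$ are covered, and the exponent has six zones. One wavelet estimator attains the rate, almost surely and in mean, for all $p,q,r$ and all $s$ below the regularity of the wavelet. Its tuning constant depends only on bounds for the height and the curvature of the density. In the uniform norm, our exponent exceeds that of Bouzebda and Chesneau when $(d+1)/p<s<1+(d+1)/p$, and it is positive for all $s>d/p$. For $p<\infty$, a still larger exponent is attained at almost every value of the covariate.

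**Keywords:** conditional mode; minimax rates; adaptive estimation; wavelets; Besov spaces

**MSC:** 62G07; 62G08; 62G20; 62C20

## 1. Introduction

Let $(X_i,Y_i)_{i\ge1}$ be independent and identically distributed vectors in $\mathbb R^d\times\mathbb R$. We write $f(y,x)$ for their density, $f_X$ for the density of $X_1$, and $g=\partial_yf$. Given an interval $C_x$, the conditional mode at $x$ is

$$\Theta(x)=\arg\max_{y\in C_x}f(y\mid x)=\arg\max_{y\in C_x}f(y,x).$$

Kernel estimators of $\Theta$ have a long history; see [1,2]. For smooth densities, Chen, Genovese, Tibshirani and Wasserman [3] obtained pointwise, integrated and uniform rates with exponent $2/(d+7)$. Approaches through risk minimization and quantile regression are developed in [4,5]. Minimax and adaptive results for the mode of an unconditional density can be found in [6–8].

The closest work is that of Bouzebda and Chesneau [9], who allow spatially inhomogeneous smoothness. They assume $g\in B^s_{p,q}(\mathbb R^{d+1})$ and $f_X\in B^{s'}_{p',q'}(\mathbb R^d)$, and take a zero of a ratio of linear wavelet estimators. With $\sigma=s-(d+1)/p>0$ and $\sigma'=s'-d/p'>0$, their main theorem bounds the error at a given $x$ by

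$$O\Big(\max\Big\{\Big(\frac{\log n}{n}\Big)^{\frac{\sigma}{2\sigma+d+3}},\Big(\frac{\log n}{n}\Big)^{\frac{\sigma'}{2\sigma'+d}}\Big\}\Big)\quad\text{a.s.}\tag{1}$$

Their resolution levels depend on the smoothness. They give no lower bound and leave full adaptation open.

The bound (1) passes through the uniform error in estimating $g$, which loses information in two ways. First, $\Theta$ depends on $g$ only near a hypersurface. As in the trace theorem, this costs $1/p$ derivatives on average rather than $(d+1)/p$. Second, if two densities have nondegenerate modes at distance $a$, their derivatives differ by a multiple of $a$ on the whole interval between the modes. One may therefore average over a length $a$ in the response, however rough $g$ is.

We use both facts to find the exact $L_r$ minimax rate under assumptions (A.1)–(A.3) below. The estimator does not use $s,p,q,r$ or the radius of the ball, and it needs no smoothness assumption on $f_X$. For example, take $d=p=1$ and $s=5/2$. The first exponent in (1) is $1/10$. The optimal uniform exponent is $3/19$, and the optimal $L_1$ exponent is $3/14$. We know of no earlier determination of these rates for $p<\infty$. For $p=\infty$ and $s\ge1$, we recover the familiar exponent $s/(2s+d+3)$.

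Several ingredients come from earlier work. The linear estimator of $g$ is that of Prakasa Rao [10], also used in [9]. Our selection rule is a version of Lepski's method [11], and the last step of the construction is a variant of the intersection of confidence intervals [12]. Dense, sparse and critical zones are well known in the estimation of a density or a regression function [11,13,14]. For the removal of logarithmic losses in those problems by data-driven rules, see [15,16].

Section 2 constructs the estimator. Section 3 gives the assumptions and the upper bound, and Section 4 gives the matching lower bound. Section 5 concludes.

## 2. Estimation Procedures

### 2.1. Multiresolution Analysis

Fix an integer $S\ge2$. Let $\varphi,\psi$ be compactly supported Daubechies functions of class $C^S$, with $\int\varphi=1$ and $\psi$ orthogonal to polynomials of degree less than $S$; see [17]. Their tensor products give scaling functions $\phi_{j,\lambda}$ and wavelets $\psi_{l,\lambda}$ on $\mathbb R^{d+1}$, where $\lambda$ records position and type. Set $\beta_{l,\lambda}=\int g\,\psi_{l,\lambda}$ and

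$$P_jg=\sum_\lambda\Big(\int g\,\phi_{j,\lambda}\Big)\phi_{j,\lambda},\qquad Q_lg=\sum_\lambda\beta_{l,\lambda}\psi_{l,\lambda}.$$

For $0<s<S$, the space $B^s_{p,q}$ consists of the functions $g\in L_p$ for which

$$\|g\|_{s,p,q}=\Big\|\Big(\int g\,\phi_{0,\lambda}\Big)_\lambda\Big\|_{\ell_p}+\|(\epsilon_l)_{l\ge0}\|_{\ell_q}<\infty,\qquad \epsilon_l=2^{l(s+(d+1)(1/2-1/p))}\|\beta_{l,\cdot}\|_{\ell_p}.$$

For such a function, $g=P_jg+\sum_{l\ge j}Q_lg$ in $L_p$.

### 2.2. Main Estimator

Let $D\subset[0,1]^d$ be compact. Let $C_x\subset[0,1]$, $x\in D$, be known compact intervals whose endpoints are Borel functions of $x$. We write $|A|$ for Lebesgue measure and $\|\cdot\|_r$ for the norm of $L_r(D)$.

The linear estimator of [10] is

$$\hat g_j(y,x)=-\frac1n\sum_{i=1}^n\sum_\lambda\partial_y\phi_{j,\lambda}(Y_i,X_i)\,\phi_{j,\lambda}(y,x).$$

Integration by parts gives $\mathbb E\hat g_j=P_jg$.

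Put $a_k=2^{-k}$, and let $\mathcal W_k$ be the family of closed dyadic intervals of length $a_k$ in $[0,1]$. For $W\in\mathcal W_k$, let $y_W$ be its centre and $w_W$ the symmetric triangular probability density on $W$. Define

$$T_j(W,x)=\int w_W(y)\,\hat g_j(y,x)\,dy.$$

We use an accuracy index $k$ and a confidence index $m$, with

$$0\le k\le k_n=\Big\lfloor\frac{S\log_2n}{2S+d+3}\Big\rfloor,\qquad 1\le m\le m_n=\lceil\log_2n\rceil.$$

Given a constant $\kappa\ge1$, let $j(k,m)$ be the largest integer $j\ge0$ such that

$$n\,a_k^2\max(a_k,2^{-j})^3\,2^{-jd}\ge\kappa m.\tag{2}$$

This integer exists for all large $n$, and we consider only such $n$. The estimator is built in three stages.

**(i) Locating a change of sign.** Set

$$\hat\Theta_{k,m}(x)=\max\Big(\{\min C_x\}\cup\{\min W:\ W\in\mathcal W_k,\ W\subset C_x,\ T_{j(k,m)}(W,x)>0\}\Big).$$

**(ii) Choosing the confidence index.** Let $\hat m_k$ be the largest $m\le m_n$ such that

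$$\big|\{x\in D:|\hat\Theta_{k,m}(x)-\hat\Theta_{k,m'}(x)|>2a_k\}\big|\le4\cdot2^{-m'}\quad\text{for all }m'\le m.\tag{3}$$

The value $m=1$ always qualifies. Put $\tilde\Theta_k=\hat\Theta_{k,\hat m_k}$.

**(iii) Combining the accuracies.** Let $\Pi_{k,x}$ be the nearest-point projection onto $[\tilde\Theta_k(x)-4a_k,\tilde\Theta_k(x)+4a_k]$. Our estimator is

$$\hat\Theta_n(x)=\Pi_{0,x}\circ\Pi_{1,x}\circ\dots\circ\Pi_{k_n,x}\big(\tilde\Theta_{k_n}(x)\big).$$

It takes its values in $C_x$.

## 3. Assumptions and Main Results

### 3.1. Assumptions

Let $\mathcal F=\mathcal F(s,p,q,L,M,c)$ be the class of densities satisfying the following conditions.

**(A.1)** We have $f\le M$ on $[-1,2]^{d+1}$. Each $f(\cdot,x)$ is locally absolutely continuous, with jointly measurable derivative $g(\cdot,x)$.

**(A.2)** For every $x\in D$ there is $\Theta(x)\in C_x$ such that
$$(\Theta(x)-y)\,g(y,x)\ge c\,(\Theta(x)-y)^2\quad\text{for almost every }y\in C_x,$$
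where $c>0$.

**(A.3)** We have $\|g\|_{s,p,q}\le L$.

Under (A.2), $\Theta(x)$ is the unique maximizer of $f(\cdot,x)$ on $C_x$. Condition (A.2) holds at an interior mode if $-\partial_y^2f(y\mid x)$ and $f_X(x)$ are bounded below by positive constants for $y\in C_x$ and $x\in D$. These are the lower bounds used in the proof of (1).

### 3.2. Main Result

We first define the rate. Consider the continuous increasing function

$$\Gamma(u)=\begin{cases}\dfrac{u}{5u+d(1+1/p)},&0\le u\le1+1/p,\\[3mm]\dfrac{u-1/p}{2(u-1/p)+d+3},&u\ge1+1/p,\end{cases}$$

and put

$$\gamma_0=\Gamma(s),\qquad\gamma_\infty=\Gamma\big((s-d/p)_+\big).$$

For $p<\infty$, set

$$\alpha_1=\frac{sp-1}{d+3},\qquad\alpha_2=\frac{sp}{d},\qquad r_1=p+2\alpha_1,\qquad r_2=p+1+5\alpha_2,$$

$$\Lambda(t)=\max(\alpha_1-r_1t,\ \alpha_2-r_2t),\qquad\gamma=\min_{\gamma_\infty\le t\le\gamma_0}\Big(t+\frac{\Lambda(t)}r\Big).$$

We have $0<r_1<r_2$. The function $\Lambda$ is decreasing and vanishes at $\gamma_0$. It equals $\alpha_2-r_2t$ for $t\le1/(d+5)$ and $\alpha_1-r_1t$ for $t\ge1/(d+5)$. For $p,r<\infty$, and with $\sigma=s-(d+1)/p$, the minimum takes the following values.

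| Smoothness | Loss | Exponent $\gamma$ |
|---|---|---|
| $s>1+\frac1p$ | $r\le r_1$ | $\dfrac{s-1/p}{2(s-1/p)+d+3}$ |
| $s\le1+\frac1p$ | $r\le r_2$ | $\dfrac{s}{5s+d(1+1/p)}$ |
| $1+\frac1p<s<1+\frac{d+1}p$ | $r_1\le r\le r_2$ | $\dfrac{r+sp-p-1}{r(d+5)}$ |
| $s\ge1+\frac{d+1}p$ | $r\ge r_1$ | $\dfrac{\sigma+d/r}{2\sigma+d+3}$ |
| $\frac dp<s<1+\frac{d+1}p$ | $r\ge r_2$ | $\dfrac{s-d/p+d(1+1/p)/r}{5(s-d/p)+d(1+1/p)}$ |
| $s\le\frac dp$ | $r\ge r_2$ | $\dfrac{sp}{dr}$ |

The minimizer is unique except in two *critical* cases, where the minimizers fill an interval:

- $r=r_1$ and $s>1+1/p$;
- $r=r_2$ and $s<1+(d+1)/p$.

Put $\omega=(1-p/q)_+/r$ in the critical cases and $\omega=0$ otherwise. Let $r_*=r_1$ if $s>1+1/p$ and $r_*=r_2$ if $s\le1+1/p$. When $p=\infty$, let $r_*=\infty$. With $\delta_n=(\log n)/n$, define

$$R_n=\begin{cases}n^{-\gamma_0},&1\le r<r_*,\\ \delta_n^{\gamma}(\log n)^{\omega},&r_*\le r<\infty,\\ \delta_n^{\gamma_\infty},&r=\infty.\end{cases}$$

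**Theorem 1.** *There is $\kappa_0$, depending only on $d,c,M$ and the wavelet, such that the following holds for every fixed $\kappa\ge\kappa_0$. For all $0<s<S$, $1\le p,q,r\le\infty$ and $L>0$, there is a constant $C$ such that, for large $n$,*

$$\sup_{f\in\mathcal F}\mathbb P_f\big(\|\hat\Theta_n-\Theta\|_r>CR_n\big)\le Cn^{-2}.$$

*Consequently, $\sup_{f\in\mathcal F}\mathbb E_f\|\hat\Theta_n-\Theta\|_r=O(R_n)$, and for each $f\in\mathcal F$,*

$$\|\hat\Theta_n-\Theta\|_r=O(R_n)\quad\text{a.s.}$$

*If $g$ is continuous, the bounds for $r=\infty$ hold with the supremum over all $x\in D$.*

**Proof.** Throughout, $C$ and $c'$ denote positive constants that do not depend on $n,k,m$ or $f\in\mathcal F$. The solution $h$ of $a^2\max(a,h)^3h^d=\delta$ is

$$h(a,\delta)=\min\big\{(\delta/a^2)^{1/(d+3)},\ (\delta/a^5)^{1/d}\big\}.$$

By (2),

$$h(a_k,\kappa m/n)\le2^{-j(k,m)}<2h(a_k,\kappa m/n).\tag{4}$$

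The choice of $k_n$ gives $na_k^2\ge n^{(d+3)/(2S+d+3)}$. Hence, with $\eta=1/(2S+d+4)$ and $n$ large,

$$n^\eta\le2^{j(k,m)d}\le n\quad\text{for all }k\le k_n,\ m\le m_n.\tag{5}$$

*Step 1: the bias.* Let

$$G_l(x)=2^{l(d+1)/2}\Big(2^{-l}\sum|\beta_{l,\lambda}|^p\Big)^{1/p}.$$

The sum runs over those $\lambda$ for which the support of $\psi_{l,\lambda}$ meets $\mathbb R\times\{x\}$, and we use a maximum if $p=\infty$. The supports at level $l$ have diameter $O(2^{-l})$ and bounded overlap. Therefore

$$\|Q_lg(\cdot,x)\|_{L_p(\mathbb R)}\le CG_l(x),\qquad\|Q_lg(\cdot,x)\|_{L_\infty(\mathbb R)}\le C2^{l/p}G_l(x),$$

$$\|G_l\|_{L_p(\mathbb R^d)}\le C2^{-ls}\epsilon_l,\qquad\sup_xG_l(x)\le2^{-l(s-d/p)}\epsilon_l.\tag{6}$$

For $W\in\mathcal W_k$, we have $\int w_W=1$ and $w_W\le2/a_k$. Hölder's inequality then gives, for almost every $x$ and all $j,k$ and $W\in\mathcal W_k$,

$$\Big|\mathbb ET_j(W,x)-\int w_W(y)g(y,x)\,dy\Big|\le B_{k,j}(x):=C\sum_{l\ge j}\min(a_k^{-1},2^l)^{1/p}G_l(x).\tag{7}$$

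We discard the exceptional null set from now on. It is empty if $g$ is continuous and $s>d/p$. Indeed, $\sum_l\int w_WQ_lg\,dy$ then converges uniformly in $x$, so the wavelet expansion integrated against $w_W$ is an identity between continuous functions of $x$.

Define the deterministic sets

$$\mathcal B_{k,m}=\{x\in D:B_{k,j(k,m)}(x)>ca_k/4\}.$$

They increase with $m$, because $j(k,m)$ is nonincreasing in $m$.

Put $e_j=\sum_{l\ge j}2^{-\theta(l-j)}\epsilon_l$, where $\theta=s-1/p$ if $s>1/p$ and $\theta=s$ otherwise. Young's inequality gives $\|e\|_{\ell_q}\le C$. By (6),

$$\|B_{k,j}\|_p\le Ce_j\,a_k^{-1/p}2^{-js},\qquad\text{and}\qquad\|B_{k,j}\|_p\le Ce_j\,2^{-j(s-1/p)}\ \text{ if }s>1/p.$$

For $p<\infty$, Markov's inequality and (4) yield

$$|\mathcal B_{k,m}|\le C\,e_{j(k,m)}^p\,(m/n)^{\alpha_i}a_k^{-r_i}\quad\text{for }i=2,\text{ and also for }i=1\text{ if }s>1/p.\tag{8}$$

Now suppose that $s>d/p$, and write $u=s-d/p$ and $j=j(k,m)$. If $u\le1+1/p$, then (4) and (6) give

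$$\sup_x\frac{B_{k,j}(x)}{a_k}\le Ca_k^{-1-1/p}2^{-ju}\le C\Big(\frac{(m/n)^{\gamma_\infty}}{a_k}\Big)^{1+1/p+5u/d}.$$

If $u>1+1/p$, they give

$$\sup_x\frac{B_{k,j}(x)}{a_k}\le Ca_k^{-1}2^{-j\sigma}\le C\Big(\frac{(m/n)^{\gamma_\infty}}{a_k}\Big)^{1+2\sigma/(d+3)}.$$

Thus, for some $C_1\ge1$,

$$\mathcal B_{k,m}=\emptyset\quad\text{if }s>d/p\text{ and }a_k\ge C_1(m/n)^{\gamma_\infty}.\tag{9}$$

*Step 2: the stochastic error.* Let $\mathcal N_{k,m}$ be the set of $x\in D$ for which some $W\in\mathcal W_k$ satisfies

$$|y_W-\Theta(x)|\ge\frac{a_k}2\quad\text{and}\quad\big|T_{j(k,m)}(W,x)-\mathbb ET_{j(k,m)}(W,x)\big|\ge\frac c2|y_W-\Theta(x)|.$$

We claim that, for $\kappa\ge\kappa_0$, the event

$$\Omega_n=\big\{|\mathcal N_{k,m}|\le2^{-m}\text{ and }\mathcal N_{k,m_n}=\emptyset\text{ for all }k\le k_n,\ m\le m_n\big\}$$

has probability at least $1-Cn^{-2}$.

Replace the number of observations by an independent Poisson variable $N$ of mean $n$, keeping the normalization $1/n$. The expectations of the statistics do not change. Since $\mathbb P(N=n)\ge1/(3\sqrt n)$, the probability of an event in the original model is at most $3\sqrt n$ times its probability in the Poisson model. We work in the Poisson model for the rest of this step.

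Fix $k,m$, and put $j=j(k,m)$, $a=a_k$, $h=2^{-j}$ and $b=\max(a,h)$. Let $\Phi$ be the $d$-fold tensor product of $\varphi$, and let $K_j(z,y)=2^j\sum_{v\in\mathbb Z}\varphi(2^jz-v)\varphi(2^jy-v)$. Then

$$T_j(W,x)=\sum_{\nu\in\mathbb Z^d}\Phi(2^jx-\nu)Z_\nu(W),\qquad Z_\nu(W)=-\frac1{nh^d}\sum_{i\le N}v_W(Y_i)\Phi(2^jX_i-\nu),$$

where $v_W(z)=\int\partial_zK_j(z,y)w_W(y)\,dy$.

We have $|\partial_zK_j(z,y)|\le Ch^{-2}\mathbf 1\{|z-y|\le Ch\}$, so $|v_W|\le Ch^{-2}$. Moreover $\int K_j(z,y)\,dy=1$, so we may replace $w_W(y)$ by $w_W(y)-w_W(z)$ in the definition of $v_W$. Since $w_W$ is $4a^{-2}$-Lipschitz, this gives $|v_W|\le Ca^{-2}$. Hence $|v_W|\le Cb^{-2}$, and $v_W$ is supported in an interval of length at most $Cb$.

Consider only those $\nu$ that contribute at some $x\in[0,1]^d$. For large $n$, the supports involved lie in $[-1,2]^{d+1}$, by (5). The summands of $Z_\nu(W)$ are bounded by $C/(nb^2h^d)$, and $\operatorname{Var}Z_\nu(W)\le CM/(nb^3h^d)$.

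Choose $c_1>0$ so that $c_1\sum_\nu|\Phi(x-\nu)|<c/2$ for all $x$. Bernstein's inequality for Poisson sums, together with $ab\le1$ and (2), gives for $t\ge1/2$

$$\mathbb P\big(|Z_\nu(W)-\mathbb EZ_\nu(W)|\ge c_1ta\big)\le2\exp\Big(-\frac{c'\,t^2\,na^2b^3h^d}{M+tab}\Big)\le2e^{-c_2\kappa mt}.\tag{10}$$

Here $c_2$ depends only on $d,c,M$ and the wavelet. We distinguish two cases.

Suppose first that $m\ge(\eta/4)\log_2n$, which includes $m=m_n$. There are at most $Cn^2$ relevant pairs $(\nu,W)$. A union bound in (10), with $t=1/2$, gives $\mathbb P(\mathcal N_{k,m}\ne\emptyset)\le Cn^{-3}$ if $\kappa_0$ is large enough.

Suppose next that $m<(\eta/4)\log_2n$. For fixed $x$, the values $t=|y_W-\Theta(x)|/a\ge1/2$ lie in two arithmetic progressions of step one, and boundedly many $\nu$ contribute. Summing (10) gives $\mathbb P(x\in\mathcal N_{k,m})\le2^{-m-1}$ if $\kappa_0$ is large enough.

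For each dyadic cube $Q\subset[0,1]^d$ of side $h$, put $V_Q=|\mathcal N_{k,m}\cap Q|/|Q|$. This variable lies in $[0,1]$ and has mean at most $2^{-m-1}$. It depends only on the observations whose covariate is within $Ch$ of $Q$. Group the cubes by the residues of their coordinates modulo a sufficiently large fixed integer. This gives boundedly many classes, each consisting of at least $c'n^\eta$ independent variables.

By Hoeffding's inequality, the average over a class exceeds $2^{-m}$ with probability at most $\exp(-c'n^{\eta/2})$. If no class average exceeds $2^{-m}$, then $|\mathcal N_{k,m}|\le2^{-m}$.

Summing over the $O(\log^2n)$ pairs $(k,m)$ and multiplying by $3\sqrt n$ proves the claim.

*Step 3: an oracle inequality.* We return to the original model and work on $\Omega_n$.

Let $x\notin\mathcal B_{k,m}\cup\mathcal N_{k,m}$, and let $W\in\mathcal W_k$ be contained in $C_x$. Suppose that $\Theta(x)\le\min W$, and put $\Delta=y_W-\Theta(x)\ge a_k/2$. By (A.2) and the symmetry of $w_W$, we have $\int w_Wg(\cdot,x)\le-c\Delta$. Therefore

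$$T_{j(k,m)}(W,x)<-c\Delta+ca_k/4+c\Delta/2\le0.$$

In the same way, the statistic is positive if $\Theta(x)\ge\max W$.

The first fact shows that $\hat\Theta_{k,m}(x)\le\Theta(x)$. If their difference exceeded $2a_k$, some $W\in\mathcal W_k$ would lie in $(\hat\Theta_{k,m}(x),\Theta(x)]$. Its statistic would be positive, contradicting the definition of $\hat\Theta_{k,m}$. Thus

$$0\le\Theta(x)-\hat\Theta_{k,m}(x)\le2a_k\quad\text{for }x\notin\mathcal B_{k,m}\cup\mathcal N_{k,m}.\tag{11}$$

Put $E_k=\{x\in D:|\tilde\Theta_k(x)-\Theta(x)|>4a_k\}$. Let $m^*$ be the largest $m\le m_n$ with $|\mathcal B_{k,m}|\le2^{-m}$, and set $m^*=0$ if there is none.

Suppose that $m^*\ge1$. By monotonicity, the exceptional set in (11) has measure at most $2\cdot2^{-m'}$ for every $m'\le m^*$. Hence $m^*$ satisfies (3), and $\hat m_k\ge m^*$. Applying (3) with $m=\hat m_k$ and $m'=m^*$, and then (11), we obtain

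$$|E_k|\le6\cdot2^{-m^*}.$$

This bound is trivial when $m^*=0$.

For $m>m^*$, we have $|\mathcal B_{k,m}|\ge|\mathcal B_{k,m^*+1}|>2^{-m^*-1}$. If $m^*=m_n$, then $\hat m_k=m_n$, and (11) gives $E_k\subset\mathcal B_{k,m_n}$. Altogether,

$$|E_k|\le12\max(2^{-m},|\mathcal B_{k,m}|)\ \text{ for all }m\le m_n,\qquad|E_k|\le12|\mathcal B_{k,m_n}|,\tag{12}$$

and $E_k=\emptyset$ whenever $\mathcal B_{k,m_n}=\emptyset$.

Projection onto an interval containing $\Theta(x)$ cannot increase the distance to $\Theta(x)$. Thus, for $K\le k_n$,

$$|\hat\Theta_n(x)-\Theta(x)|\le8a_K\quad\text{if }x\notin E_0\cup\dots\cup E_K.\tag{13}$$

Note that $E_0=\emptyset$. Classifying $x$ by the first $k$ for which $x\in E_k$, we get for $r<\infty$

$$\|\hat\Theta_n-\Theta\|_r^r\le(8a_K)^r+16^r\sum_{k=1}^Ka_k^r|E_k|.\tag{14}$$

*Step 4: the rates.* Since $\gamma_0\le S/(2S+d+3)$, every $K$ with $a_K\ge n^{-\gamma_0}$ satisfies $K\le k_n$.

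Let $r=\infty$. If $s\le d/p$, then $R_n=1$ and there is nothing to prove. Otherwise, take the largest $K$ with $a_K\ge C_1(m_n/n)^{\gamma_\infty}$. By (9), the sets $E_0,\dots,E_K$ are empty, and (13) gives the result.

Let $r<r_*$. Put $\varepsilon=n^{-\gamma_0}$ and $K=\lfloor\log_2(1/\varepsilon)\rfloor$, and fix $\rho\in(r,r_*)$. For $k\le K$, choose

$$m=\min\{m_n,\ 1+\lfloor\rho\log_2(a_k/\varepsilon)\rfloor\}.$$

If $p<\infty$, use (8) with the index $i$ for which $r_i=r_*$. Since $\alpha_i=r_*\gamma_0$,

$$|\mathcal B_{k,m}|\le Cm^{\alpha_i}(\varepsilon/a_k)^{r_*}\le C(\varepsilon/a_k)^\rho.$$

If $p=\infty$, then $\gamma_\infty=\gamma_0$. By (9), $\mathcal B_{k,m}$ is empty once $a_k/\varepsilon$ exceeds a constant, so again $|\mathcal B_{k,m}|\le C(\varepsilon/a_k)^\rho$.

Apply the first bound in (12) if $m<m_n$, and the second if $m=m_n$. This gives $|E_k|\le C(\varepsilon/a_k)^\rho$. As $\rho>r$, the right-hand side of (14) is at most $C\varepsilon^r$.

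Finally, let $r_*\le r<\infty$, so that $p<\infty$. Take $K=\lfloor\log_2\delta_n^{-\gamma_0}\rfloor$. Then $a_K\le2\delta_n^{\gamma_0}\le2\delta_n^\gamma$. For $k\le K$, write $a_k=\delta_n^{t_k}$, so that $0\le t_k\le\gamma_0$. By (8) and (12),

$$a_k^r|E_k|\le C\,e_{j(k,m_n)}^p\,\delta_n^{rt_k+\Lambda(t_k)}.\tag{15}$$

Here the case $i=1$ of (8) is needed only if $t_k>1/(d+5)$, which forces $s>1+1/p$.

By (9), the terms with $t_k<\gamma_\infty-C/\log n$ vanish. The remaining terms with $t_k<\gamma_\infty$ are bounded in number, and each is $O(\delta_n^{r\gamma})$.

Outside the critical cases, there is a unique minimizer $t_*$, and $rt+\Lambda(t)\ge r\gamma+c'|t-t_*|$ on $[\gamma_\infty,\gamma_0]$. The terms (15) are then dominated by a two-sided geometric sequence with sum $O(\delta_n^{r\gamma})$.

In the critical cases, observe that $h(a/2,\delta)\ge2^{2/(d+3)}h(a,\delta)$. By (4), the map $k\mapsto j(k,m_n)$ takes each value a bounded number of times. Hölder's inequality gives

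$$\sum_{k\le K}e_{j(k,m_n)}^p\le C(\log n)^{(1-p/q)_+}.$$

In both cases, (14) is at most $CR_n^r$.

This proves the probability bound. The bound in mean follows because the error never exceeds one, and the almost sure bound follows from the Borel–Cantelli lemma. $\square$

The larger exponent $\gamma_0$ also applies at individual points, outside a null set.

**Corollary 1.** *Under the conditions of Theorem 1, let $f\in\mathcal F$ and $n'=2^{\lfloor\log_2n\rfloor}$. For every $\zeta>1/r_*$ and almost every $x\in D$,*

$$|\hat\Theta_{n'}(x)-\Theta(x)|=o\big(n^{-\gamma_0}(\log n)^\zeta\big)\quad\text{a.s.}$$

**Proof.** Since $r_*>1$, we can choose $r\in[1,r_*)$ with $r\zeta>1$. By Theorem 1, almost surely,

$$\int_D\sum_{i\ge i_0}\big(i^{-\zeta}2^{i\gamma_0}|\hat\Theta_{2^i}(x)-\Theta(x)|\big)^r\,dx<\infty,$$

where $i_0$ is a fixed large integer. The summands therefore tend to zero for almost every $x$. Fubini's theorem completes the proof. $\square$

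**Remark 1.** The second term of (1) is absent from Theorem 1. The first exponent of (1) compares with ours as follows.

- If $0<\sigma<1$, then $\gamma_\infty>\sigma/(2\sigma+d+3)$. Indeed,
$$\frac1{\gamma_\infty}=5+\frac{d(1+1/p)}{\sigma+1/p}<2+\frac{d+3}{\sigma}.$$
- If $-1/p<\sigma\le0$, then (1) does not apply, while $\gamma_\infty>0$.
- If $\sigma\ge1$, then $\gamma_\infty$ equals the first exponent of (1). Theorem 2 below shows that it cannot be improved in the uniform norm.
- If $p<\infty$, then $\gamma_0>\gamma_\infty$. Corollary 1 thus improves (1) by a power of $n$ at almost every $x$, whatever the value of $\sigma>0$.

**Remark 2.** The estimator requires the intervals $C_x$ and, through $\kappa$, an upper bound for $M$ and a lower bound for $c$. It is adaptive with respect to $s<S$, $p$, $q$ and $L$, and the same estimator serves for all $r$.

## 4. On the Optimality of the Rates

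In this section, $D=[0,1]^d$ and $C_x=[0,1]$.

Fix a smooth compactly supported density $\pi$ on $\mathbb R^d$ that is constant and positive on $D$. Fix also a smooth compactly supported density $\varrho$ on $\mathbb R$ that is unimodal, symmetric about $1/2$, and positive on $[0,1]$, with $\varrho''$ equal to a negative constant on $[0,1]$. Put $f_0(y,x)=\varrho(y)\pi(x)$. For some $c_0>0$,

$$\partial_yf_0(y,x)=-c_0(y-1/2)\quad\text{on }[0,1]\times D.$$

**Theorem 2.** *Let $0<s<S$ and $1\le p,q,r\le\infty$. Suppose that $c\le c_0/2$, $M\ge2\|f_0\|_{L_\infty}$ and $L\ge2\|\partial_yf_0\|_{s,p,q}$. There is $c_*>0$ such that, for large $n$,*

$$\inf_{\bar\Theta}\sup_{f\in\mathcal F}\mathbb P_f\big(\|\bar\Theta-\Theta\|_r\ge c_*R_n\big)\ge\frac18,$$

*where the infimum is over all estimators. This remains true if $\mathcal F$ is restricted to $C^\infty$ densities with $f_X=\pi$ and $-3c_0/2\le\partial_y^2f\le-c_0/2$ on $[0,1]\times D$.*

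Since $S$ is arbitrary, Theorems 1 and 2 identify the minimax rate for every $s>0$. In particular, estimation in the uniform norm can be consistent uniformly over $\mathcal F$ if and only if $s>d/p$.

All zones will follow from one construction.

**Lemma 1.** *Under the assumptions of Theorem 2, let $H\ge4$ and $N_1,\dots,N_I\ge1$ be integers, and let $\tau_1,\dots,\tau_I\in(0,1]$. Let $h_1,\dots,h_I\le1$ be distinct integer powers of two. Put $b_i=\max(\tau_i,h_i)$ and $A_i=\tau_i(b_iN_ih_i^d)^{1/p}h_i^{-s}$. Suppose that*

$$\max_in\tau_i^2b_i^3h_i^d\le C_0\log H,\qquad H\sum_iN_ih_i^d\le1,\qquad\|(A_i)\|_{\ell_q}\le C_0.\tag{16}$$

*For $r<\infty$, the conclusion of Theorem 2 holds with $R_n$ replaced by $(\sum_iN_ih_i^d\tau_i^r)^{1/r}$. For $r=\infty$ and $I=N_1=1$, it holds with $R_n$ replaced by $\tau_1$. The constant $c_*$ depends on these data only through $C_0$.*

**Proof.** By the second condition in (16), $D$ contains $HN_i$ dyadic cubes of side $h_i$ for every $i$, all with disjoint interiors. To see this, place the larger cubes first. Divide the cubes of side $h_i$ into $N_i$ groups of $H$ cubes.

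Take an odd function $\chi\in C_c^\infty((-1/2,1/2))$ with $\chi'(0)=1$. Take a nonzero, nonnegative $\xi\in C_c^\infty((0,1)^d)$. For a cube $Q=x_Q+[0,h_i]^d$, put

$$u_Q(y,x)=\vartheta\,\tau_ib_i\,\chi\Big(\frac{y-1/2}{b_i}\Big)\xi\Big(\frac{x-x_Q}{h_i}\Big),$$

where $\vartheta>0$ is a small constant. Select one cube in each group, and let $f$ be the sum of $f_0$ and the corresponding functions $u_Q$.

Each $u_Q$ integrates to zero in $y$. Also $|u_Q|\le C\vartheta$, and $|\partial_y^2u_Q|\le C\vartheta$ because $\tau_i\le b_i$. For small $\vartheta$, it follows that $f$ is a smooth density with marginal $\pi$, that $f_0/2\le f\le2f_0$, and that $-3c_0/2\le\partial_y^2f\le-c_0/2$ on $[0,1]\times D$. Moreover $g(0,x)>0>g(1,x)$ on $D$. Thus (A.1) and (A.2) hold.

Let $U_i$ be the sum of the functions $\partial_yu_Q$ over the selected cubes of side $h_i$. Their supports are disjoint and $h_i\le b_i$, so

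$$\|\partial^\nu U_i\|_{L_p}\le C\vartheta A_ih_i^{s-|\nu|},\qquad|\nu|\le S.$$

Inequality (17) of Appendix A gives

$$\epsilon_l(U_i)\le C\vartheta A_i\min\{(2^lh_i)^s,(2^lh_i)^{s-S}\}.$$

The $h_i$ are distinct powers of two, so Young's inequality bounds the $\ell_q$ norm of $(\epsilon_l(\sum_iU_i))_l$ by $CC_0\vartheta$. The scaling coefficients contribute at most $C\vartheta\sum_iA_ih_i^s\le CC_0\vartheta$. Hence (A.3) holds for small $\vartheta$.

The mode equals $1/2$ outside the selected cubes. On a selected cube $Q$ of side $h_i$, we have $g(1/2,x)=\vartheta\tau_i\xi((x-x_Q)/h_i)$. The bound on $\partial_y^2f$ then gives

$$\Theta(x)-\frac12\ge\frac{2\vartheta\tau_i}{3c_0}\,\xi\Big(\frac{x-x_Q}{h_i}\Big).$$

On the union of the cubes of one group, $\Theta$ depends only on the selection in that group. Two different selections give functions at $L_r$ distance at least $c'\vartheta\tau_ih_i^{d/r}$ there.

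If $f$ and $f'$ differ only in the selection in this group, the Kullback–Leibler divergence between the laws of the samples is at most

$$n\int\frac{(f-f')^2}{f'}\le C\vartheta^2n\tau_i^2b_i^3h_i^d\le\frac14\log H$$

for small $\vartheta$.

Now make the selections independently and uniformly at random. Given an estimator $\bar\Theta$, decode each selection by minimum $L_r$ distance on its group. Condition on the other selections and apply Fano's inequality [18]. The decoding is wrong with probability at least

$$1-\frac{\frac14\log H+\log2}{\log H}\ge\frac14.$$

A wrong decoding forces an $L_r$ error of at least $c'\vartheta\tau_ih_i^{d/r}/2$ on that group. This proves the assertion for $r=\infty$.

For $r<\infty$, let $\Sigma$ be the sum of the weights $\tau_i^rh_i^d$ over the wrongly decoded groups, and put $\Sigma_0=\sum_iN_i\tau_i^rh_i^d$. Then $0\le\Sigma\le\Sigma_0$ and $\mathbb E\Sigma\ge\Sigma_0/4$, so $\mathbb P(\Sigma\ge\Sigma_0/8)\ge1/8$. Since $\|\bar\Theta-\Theta\|_r^r\ge(c'\vartheta/2)^r\Sigma$, the result follows. $\square$

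**Proof of Theorem 2.** For $\delta\in\{1/n,\delta_n\}$ and $t\in[\gamma_\infty,\gamma_0]$, put

$$\tau_t=\delta^t,\qquad h_t=h(\tau_t,\delta),\qquad b_t=\max(\tau_t,h_t).$$

Then $\tau_t^2b_t^3h_t^d=\delta$, and $h_t\le\delta^{(1-2\gamma_0)/(d+3)}$ decays as a power of $n$. Direct substitution gives, for $p<\infty$,

$$\frac{h_t^{sp}}{\tau_t^pb_t}=\delta^{\Lambda(t)}.$$

For all $p$, we also have

$$A(t):=\tau_tb_t^{1/p}h_t^{d/p-s}\le\delta^{(t-\gamma_\infty)/2}.$$

Indeed, if $s\le d/p$, then $\gamma_\infty=0$ and $A(t)\le\tau_t$. If $s>d/p$, then $A(\gamma_\infty)=1$, and $\log A(t)/\log\delta$ is piecewise linear in $t$. Its slopes are $1+1/p+5(s-d/p)/d$ and $1+2\sigma/(d+3)$, and both are at least $1/2$.

For $p<\infty$, these two facts imply

$$\delta^{\Lambda(t)}h_t^{-d}=A(t)^{-p}\ge\delta^{-p(t-\gamma_\infty)/2}\ge1.$$

We now apply Lemma 1. Each $h_t$ is rounded down to a power of two, which affects only constants.

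*Case $r<r_*$.* Take $\delta=1/n$ and the single scale $t=\gamma_0$, with $H=4$ and $N_1=h_t^{-d}/4$. The quantity $A_1$ is bounded, because $\Lambda(\gamma_0)=0$ if $p<\infty$, and $A(\gamma_0)=1$ if $p=\infty$. Thus (16) holds, and the lower bound has order $n^{-\gamma_0}$.

*Case $r=\infty$.* Take $\delta=\delta_n$ and the single scale $t=\gamma_\infty$, with $N_1=1$ and $H=h_t^{-d}$. Then $\log H\ge c'\log n$ and $A_1\le C$. The lower bound has order $\delta_n^{\gamma_\infty}$.

*Case $r_*\le r<\infty$ and $\omega=0$.* The left derivative of $t+\Lambda(t)/r$ at $\gamma_0$ is $1-r_*/r\ge0$. Hence there is a minimizer $t<\gamma_0$, and $\Lambda(t)>0$. Take $\delta=\delta_n$ and this single scale, with

$$N_1=\lceil\delta^{\Lambda(t)}h_t^{-d}\rceil,\qquad H=\lfloor\delta^{-\Lambda(t)/2}\rfloor.$$

Then $N_1h_t^d\asymp\delta^{\Lambda(t)}$, $A_1\asymp1$ and $\log H\asymp\log n$. Thus (16) holds for large $n$, and the lower bound has order $\delta_n^{t+\Lambda(t)/r}=\delta_n^\gamma$.

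*Case $\omega>0$.* Here $q>p$, and there is an interval $[t',t'']\subset(\gamma_\infty,\gamma_0)$ of minimizers with $t'<t''$. Take $\delta=\delta_n$. Choose $I\asymp\log n$ points $t_i\in[t',t'']$ such that successive values $\tau_{t_i}$ differ by the factor $2^{d+3}$. Successive values $h_{t_i}$ then differ by a factor of at least four, so they remain distinct after rounding. Put

$$N_i=\lceil I^{-p/q}\delta^{\Lambda(t_i)}h_{t_i}^{-d}\rceil,\qquad H=\lfloor\delta^{-\Lambda(t'')/2}\rfloor.$$

Since $t'>\gamma_\infty$, the quantities inside the ceilings tend to infinity uniformly in $i$. Therefore $A_i\asymp I^{-1/q}$, and

$$H\sum_iN_ih_{t_i}^d\le CI\delta^{\Lambda(t'')/2}\to0.$$

Also $\log H\asymp\log n$, so (16) holds. Finally,

$$\sum_iN_ih_{t_i}^d\tau_{t_i}^r\asymp I^{1-p/q}\delta_n^{r\gamma}\asymp R_n^r.$$

This completes the proof. $\square$

## 5. Conclusions

Under (A.1)–(A.3), with class constants as in Theorem 2, the minimax $L_r$ rate for the conditional mode is $R_n$, including on the critical boundaries. One wavelet estimator attains it without knowledge of the smoothness or the loss, which answers the adaptivity question of [9] for this class. We have not treated a data-driven choice of $\kappa$, dependent observations, or limiting distributions.

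## Appendix A. Besov Spaces

For $0<s<S$, the norm of Section 2.1 is equivalent to the usual Besov norm; see [17]. Lemma 1 uses the following standard estimate. For $U\in C_c^\infty(\mathbb R^{d+1})$,

$$\epsilon_l(U)\le C2^{ls}\min\Big\{\|U\|_{L_p},\ 2^{-lS}\sum_{|\nu|=S}\|\partial^\nu U\|_{L_p}\Big\}.\tag{17}$$

To verify it, enclose the support of $\psi_{l,\lambda}$ in a cube $Q_\lambda$ of side $C2^{-l}$. For every polynomial $P$ of degree less than $S$, the vanishing moments and Hölder's inequality give

$$2^{l(d+1)(1/2-1/p)}\Big|\int U\psi_{l,\lambda}\Big|\le C\|U-P\|_{L_p(Q_\lambda)}.$$

For the first bound in (17), take $P=0$. For the second, use the Bramble–Hilbert lemma, which provides $P$ with

$$\|U-P\|_{L_p(Q_\lambda)}\le C2^{-lS}\sum_{|\nu|=S}\|\partial^\nu U\|_{L_p(Q_\lambda)}.$$

The cubes $Q_\lambda$ have bounded overlap, so taking the $\ell_p$ norm in $\lambda$ proves (17). The argument with $P=0$ also bounds the $\ell_p$ norm of the level-zero scaling coefficients by $C\|U\|_{L_p}$.
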